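# VALID RANDOMIZATION OF OPTIMAL DESIGNS FOR ORDERED UNITS: AN ASYMPTOTIC THRESHOLD AT FOUR REPLICATES

Claude

*Autonomous unpublished manuscript*

For $v$ treatments in blocks of $k\ge 2v$ ordered units with random linear trends, the optimal designs of Majumdar and Stufken combine a semibalanced array with a trend-free or nearly trend-free order. We ask whether one can randomize among such orders so that the usual estimate of error is unbiased, whatever the correlations between the departures from the trend within a block. For $k\ge4v$, this can be done with a relative bias that tends to zero as $k\to\infty$, uniformly in $v$ and in the correlations. For $2v\le k\le3v$, it cannot. Thus, when $v$ divides $k$, the threshold is exactly four replicates per block. The proof constructs, for every $n\ge4$, a system of $n$ uniform variables with sum zero whose pairwise dependence is purely linear.

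**1. Introduction.** An experimenter who expects the units to change over time or space has two forms of protection. A systematic order removes a trend of a specified shape from the treatment comparisons. Randomization guards against patterns that were not foreseen, and it justifies the estimate of error. This paper is about when both forms of protection can be had in full.

Systematic orders were studied by Cox [5] and, for block designs, by Bradley and Yeh [3] and Jacroux, Majumdar and Shah [10]. Majumdar and Stufken [13] let each block have its own random intercept and slope, and added unit-specific departures from the resulting line. When the block size $k$ is at least twice the number $v$ of treatments, their maximin universally optimal designs use a single trend-free or nearly trend-free order, relabeled from block to block.

Their guarantee involves the largest eigenvalue of the covariance matrix of the departures. If the departures happen to follow the chosen order, the variance of a treatment contrast can be about $k/v$ times its nominal value, and the error mean square gives no warning. They remark that systematic designs usually leave some room for restricted randomization. Indeed, many orders tie under their criterion. Are there enough of them to give a valid randomization?

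The classical theory of restricted randomization, due to Grundy and Healy [8], Bailey [1] and Bailey and Rowley [2], gives any two units of a block the same chance of sharing a treatment. This is incompatible with freedom from trend. Cox [6] justified the analysis of covariance by a weighted randomization, which does not confine itself to optimal arrangements. Efron [7] and Wu [17] measured the protection given by a randomization through its worst case, as we will do. Closest in aim are Harshaw et al. [9], Wang and Li [16] and Zhang [18], who balance covariates while retaining most or all of the robustness of complete randomization. Their setting has two treatments with many units each, and the balance is approximate. Here every outcome must be exactly optimal, and there may be many treatments with few units each.

We show that, as $k\to\infty$, an asymptotically valid randomization of the optimal orders exists whenever $k\ge4v$. When $2v\le k\le3v$, every randomization of these orders leaves a worst-case variance inflation of at least $8/7-o(1)$. Validity is meant in the classical sense of an unbiased variance estimate under additive treatment effects. We give no rate of convergence, and we leave open the fractional ratios $16/5\le k/v<4$.

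Section 2 reduces validity to a matrix condition. The main results are in Section 3, their consequences for robustness in Section 4 and the longer proofs in Section 5.

**2. Setup and basic results.** Let $v\ge2$ and $k\ge2v$. Identify the units of a block with their centered positions,

$$\mathcal X=\{p-(k+1)/2:\ p=1,\ldots,k\}.$$

Let $\phi$ be the unit vector with entries $\phi_x=x\sqrt{12/(k(k^2-1))}$. With $J$ denoting a matrix of ones, put

$$Q=I_k-J_k/k-\phi\phi',\qquad B=I_v-J_v/v.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the Löwner ordering and $f(S)=\sum_{x\in S}f_x$. The model of [13] for block $j=1,\ldots,b$ is

$$(2.1)\qquad Y_j=X_j\tau+(\mu+\beta_j)\mathbf 1_k+(\theta_0+\theta_j)\phi+\delta_j,$$

where $X_j$ is the unit-treatment incidence matrix. The random effects $\beta_j,\theta_j,\delta_j$ have mean zero and are uncorrelated between blocks. The common covariance matrix $V$ of the departures $\delta_j$ is arbitrary and unknown.

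An *order* $\pi$ is a partition $(S_1,\ldots,S_v)$ of $\mathcal X$, with replications $n_i=|S_i|$ and incidence matrix $X_\pi$. The matrix $G_\pi=X_\pi X_\pi'$ indicates which pairs of units share a treatment.

Suppose there is a $v\times b$ semibalanced array with uniform rows. Its columns are permutations of the treatments, with matrices $P_j$, and any two rows contain all unordered pairs of distinct treatments equally often. The design $d(\pi)$ has $X_j=X_\pi P_j$. By Section 3 of [13], it is maximin universally optimal if $\pi$ minimizes

$$(2.2)\qquad \lambda_0\sum_i n_i^2+\lambda_1\sum_i\phi(S_i)^2,$$

where $\lambda_0,\lambda_1\ge0$ are determined by the assumed variance components.

DEFINITION 2.1. A set $S\subseteq\mathcal X$ is *level* if $|\sum_{x\in S}x|\le1/2$. An order is level if all its sets are level.

A level set has sum zero, unless $k$ is even and $|S|$ is odd, in which case the sum is $\pm1/2$. So the level orders are the trend-free and nearly trend-free orders.

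Let $m=\lfloor k/v\rfloor$. Lemma 3.5 of [13] shows that (2.2) is minimized by a level order whose replications lie either in $\{m,m+1\}$ or in $\{\xi,\xi+2\}$, where $\xi=2\lfloor m/2\rfloor$. Fix these replications, and let $\mathcal O^*$ be the set of all level orders that have them. Every member of $\mathcal O^*$ minimizes (2.2). The quantity

$$(2.3)\qquad c=\operatorname{tr}(QG_\pi)=k-\frac1k\sum_i n_i^2-\sum_i\phi(S_i)^2=k\Big(1-\frac1v\Big)+O(1)$$

is also constant on $\mathcal O^*$.

A *randomization* is a probability distribution on $\mathcal O^*$, from which $\pi$ is drawn independently of the random effects. Its matrix is

$$A=\frac{k-2}{c}\,Q\,E(G_\pi)\,Q.$$

Note that $\operatorname{tr}A=\operatorname{tr}Q=k-2$.

Since $V$ is unknown, we use least squares, fitting an intercept and a slope in each block. Let $\hat\tau$ be the estimator of $B\tau$. Let $\hat\sigma^2$ be the error mean square, on $\nu=b(k-2)-(v-1)$ degrees of freedom, and let $\widehat{\operatorname{Var}}(\hat\tau)$ be the usual variance estimate.

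THEOREM 2.2. *Put $\bar\sigma^2=\operatorname{tr}(QV)/(k-2)$ and $\sigma_A^2=\operatorname{tr}(AV)/(k-2)$. Then*

$$\operatorname{Var}(\hat\tau)=\frac{v-1}{bc}\,\sigma_A^2B,\qquad \widehat{\operatorname{Var}}(\hat\tau)=\frac{v-1}{bc}\,\hat\sigma^2B,\qquad E\hat\sigma^2=\bar\sigma^2-\frac{v-1}{\nu}(\sigma_A^2-\bar\sigma^2).$$

PROOF. If $H$ is symmetric with zero row sums, semibalance gives $\sum_jP_j'HP_j=b\operatorname{tr}(H)B/(v-1)$. Taking $H=X_\pi'QX_\pi$, we find that the reduced normal equations have matrix $C=bcB/(v-1)$, and $\hat\tau=C^+\sum_jX_j'QY_j$. This is unbiased for every $\pi$, and taking $H=X_\pi'QVQX_\pi$ gives its variance. The expected error sum of squares is $b\operatorname{tr}(QV)-\operatorname{tr}(C\operatorname{Var}(\hat\tau))$. □

The variance estimate is therefore unbiased for every $V$ if and only if $A=Q$. We then call the randomization *valid*. A sequence of randomizations is *asymptotically valid* if $\|A-Q\|\to0$. Further, $\|A\|$ is the maximum over $V$ of $\sigma_A^2/\bar\sigma^2$, the ratio of the actual to the nominal variance.

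REMARK 2.3. If all $n_i$ are equal and the orders are trend-free, no array is needed and $b$ is arbitrary. Draw an order and a uniformly random labeling independently for each block. Then $C=bmB$ for every outcome and $E(X_j'Q)=0$, so the same proof applies with $V=b^{-1}\sum_jE(\delta_j\delta_j')$. The departures may then be correlated between blocks, or be fixed unit effects.

**3. Randomized optimal designs.** We treat the cases $k<4v$ and $k\ge4v$ separately. The proofs for the first two subsections are in Section 5.

3.1. *Randomized orders when $k<4v$.* In this case all replications lie in $\{2,3,4\}$. Let $v_n$ be the number of treatments with replication $n$.

THEOREM 3.1. *If $2v\le k<4v$, every randomization satisfies*

$$\|A\|\ge\max\Big\{1+\frac{2v_2}{k},\ \frac{4v_3}{k}\Big\}-O(k^{-1}),$$

*with an absolute implied constant.*

The maximum can be evaluated for each possible pair of replications.

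- For replications 2 and 3, it is at least $8/7$, because $2v_2+3v_3=k$.
- For replications 2 and 4, it equals $4v/k$.
- For replications 3 and 4, it is at least $16v/k-4$, which exceeds 1 when $k<16v/5$.

In particular, the limiting bound is $2$ for $k=2v$ and $4/3$ for $k=3v$.

3.2. *Randomized orders when $k\ge4v$.* To motivate the construction, suppose that $k=mv$ with $v$ large, and that the orders are trend-free with equal replication. For $A$ to agree with $Q$ off the diagonal, units at rescaled positions $x,y\in[-1,1]$ should share a treatment with probability about $(m-1-3xy)/k$. This requires $m\ge4$. In the continuous problem there is no further obstruction.

THEOREM 3.2. *For every $n\ge4$, there is a random vector $(U_1,\ldots,U_n)\in[-1,1]^n$ with $\sum_iU_i=0$ in which every pair of coordinates has density*

$$(3.1)\qquad \frac14\Big(1-\frac{3xy}{n-1}\Big).$$

Each $U_i$ is then uniform, and (3.1) is a Farlie–Gumbel–Morgenstern density. The average $n^{-1}\sum_if(U_i)$ integrates linear functions without error. For functions orthogonal to these, it has exactly the variance of independent sampling.

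Uniform variables with sum zero are called random balanced samples by Bubenik and Holbrook [4], who construct them for all $n$ without prescribing the bivariate laws. Our starting points are the densities for $n=3$ and $n=4$ that they attribute to Robson and Gerow. The case $n=5$ is the difficult one.

THEOREM 3.3. *For every $\varepsilon>0$, there is a $k_0$ such that, whenever $k\ge k_0$ and $2\le v\le k/4$, some randomization satisfies $\|A-Q\|\le\varepsilon$.*

3.3. *Valid designs.* We can now state the main result.

THEOREM 3.4. *For every $\varepsilon>0$, there is a $k_0$ with the following property. Suppose that $k\ge k_0$, that $2\le v\le k/4$ and that a $v\times b$ semibalanced array with uniform rows exists. Then there is a random design, every outcome of which is maximin universally optimal, such that under (2.1), for every $V$,*

$$(1-\varepsilon)\operatorname{Var}(\hat\tau)\preceq E\,\widehat{\operatorname{Var}}(\hat\tau)\preceq(1+\varepsilon)\operatorname{Var}(\hat\tau).$$

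*If instead $2v\le k\le3v$, $\varepsilon<1/8$ and $k$ is sufficiently large, no randomization on $\mathcal O^*$ has this property.*

PROOF. If $\|A-Q\|\le\varepsilon'$, then $|\sigma_A^2-\bar\sigma^2|\le\varepsilon'\bar\sigma^2$. Since $\nu\ge v-1$, Theorem 2.2 gives $|E\hat\sigma^2-\sigma_A^2|\le2\varepsilon'\bar\sigma^2$. The first claim thus follows from Theorem 3.3. For the second, choose $V$ with $\sigma_A^2=\|A\|\bar\sigma^2>0$. Then $E\hat\sigma^2\le\bar\sigma^2\le(7/8+o(1))\sigma_A^2$ by Theorem 3.1. □

REMARK 3.5. Exact validity cannot be expected. For trend-free orders with equal replication, $QG_\pi Q=G_\pi-J_k/v$, so every diagonal entry of $A$ equals $(k-2)/k$. At an end unit, the diagonal entry of $Q$ is $(k-1)(k-2)/(k(k+1))$. Since $A\preceq\|A\|Q$, it follows that $\|A\|\ge(k+1)/(k-1)$.

**4. Robustness.** Suppose we know only that each departure has variance at most $\sigma^2$. For a fixed order $\pi$, this allows $V=\sigma^2G_\pi$. The matrix $QG_\pi Q$ has trace $c$ and rank at most $v-1$, so this $V$ gives $\sigma_A^2\ge\sigma^2c/(v-1)$, which is about $k\sigma^2/v$. Replication within a block then brings essentially no benefit. Randomizing within $\mathcal O^*$ removes this risk.

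COROLLARY 4.1. *In the first part of Theorem 3.4, $k_0$ and the random design can be chosen so that, in addition,*

$$\operatorname{Var}(\hat\tau)\preceq(1+\varepsilon)\,\frac{v\sigma^2}{bk}\,B$$

*whenever all diagonal entries of $V$ are at most $\sigma^2$.*

PROOF. We have $\bar\sigma^2\le k\sigma^2/(k-2)$. Now apply (2.3) and Theorems 2.2 and 3.3. □

Apart from the factor $1+\varepsilon$, this is the variance for an equireplicate experiment with no block effects, no trend and uncorrelated errors. The bound involves none of the covariances in (2.1).

As a small example, take $v=2$ and $k=8$. Up to labeling there are four trend-free orders, and their sign vectors are mutually orthogonal. Each order alone has $\|A\|=6$, while a uniform choice among them has $\|A\|=3/2$. Table 1 gives $\sigma_A^2/\bar\sigma^2$ when the departure is a random multiple of an orthogonal polynomial.

TABLE 1. *Ratio of actual to nominal variance*

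| Order | Quadratic | Cubic | Quartic | Worst case |
|---|---|---|---|---|
| 11222211 | 4.57 | 0 | 0.70 | 6 |
| 12122121 | 1.14 | 0 | 0.31 | 6 |
| 12211221 | 0.29 | 0 | 4.99 | 6 |
| 12212112 | 0 | 2.91 | 0 | 6 |
| Randomized | 1.50 | 0.73 | 1.50 | 1.5 |

**5. Proofs.**

PROOF OF THEOREM 3.1. Here $c=k+O(1)$, so it suffices to bound $\|QE(G_\pi)Q\|$ from below.

Let $R$ be the permutation matrix of $x\mapsto-x$. Then $P=(I+R)/2-J_k/k$ is an orthogonal projection of rank $k/2+O(1)$, and $PQ=P$. Every level pair has the form $\{x,-x\}$, so $\operatorname{tr}(PG_\pi)\ge k/2+v_2-4$. Dividing by the rank gives the first bound.

Next let $f_x=\operatorname{sgn}x$. Then $(Qf)_x=f_x-\gamma x$ with $\gamma=\sum|x|/\sum x^2=O(k^{-1})$, and $\|Qf\|^2=k/4+O(1)$. A level triple $S$ not containing $0$ has $|f(S)|\ge1$, and hence $|(Qf)(S)|\ge1-O(k^{-1})$. Thus $f'QG_\pi Qf\ge v_3-O(1)$ for every $\pi\in\mathcal O^*$, which gives the second bound. □

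PROOF OF THEOREM 3.2. All coordinates lie in $[-1,1]$. Densities on a hyperplane of constant sum refer to Lebesgue measure in all but one of the coordinates.

By the *intensity* of a random vector we mean four times the sum of its bivariate densities over all ordered pairs of coordinates. Since the coordinates can be permuted at random, it suffices to obtain a zero-sum vector with intensity $n(n-1)-3nxy$.

*Step 1: $n\ne5$.* Put $M(z_1,z_2,z_3)=|z_1+z_2|+|z_1+z_3|+|z_2+z_3|$. On zero-sum quadruples, the function $F_4(u)=M(u_1,u_2,u_3)/8$ is symmetric in all four coordinates, and it is even. For $\sigma=x+y\ge0$,

$$\int_{\sigma-1}^1(\sigma+|s-x|+|s-y|)\,ds=\sigma(2-\sigma)+(1-x)^2+(1-y)^2=2(1-xy).$$

Hence $F_4$ has bivariate density $(1-xy)/4$, which settles $n=4$.

Conditioning on $u_4=-s$ gives a law $\Gamma_s$ on triples with sum $s$, for $|s|\le1$. Its density is $M/4$, and each coordinate has density $(1+sz)/2$. If $s$ is uniform, the triple has bivariate density $(1-xy)/4$. Let $F_3$ be the density of $\Gamma_0$.

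For $n=6$, take $s$ uniform and draw triples independently from $\Gamma_s$ and $\Gamma_{-s}$. The intensity is

$$12(1-xy)+18(1-xy/3)=30-18xy.$$

For $n=7$, draw $(z,s,s')$ from $\Gamma_0$. Keep $z$, and draw triples independently from $\Gamma_s$ and $\Gamma_{s'}$. Since $E(ss')=-1/6$ and $E(s\mid z)=-z/2$, the intensity is

$$12(1-xy)+18(1-xy/6)+12(1-xy/2)=42-21xy.$$

Juxtaposing independent solutions for $n$ and $n'$ adds $2nn'$ to the sum of their intensities, and so gives a solution for $n+n'$. Only $n=5$ remains.

*Step 2: the marginals for $n=5$.* Put

$$\kappa(t)=2-3t+t^3=(1-t)^2(2+t),\qquad g(s,t)=s^3+3t(1-s^2).$$

Let $\bar\kappa(t)=\kappa(t)$ for $t\le1$ and $\bar\kappa(t)=0$ for $t>1$. For nonzero $x,y$, write $\sigma=|x+y|$ and define

$$w(x,y)=\begin{cases}\bar\kappa(\sigma),&xy>0,\\ 2+g(\max\{|x|,|y|\},\min\{|x|,|y|\}),&xy<0,\end{cases}$$

$$D(x,y)=\operatorname{sgn}(\sigma-1)\kappa(\sigma)-|x|^3-|y|^3.$$

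For a zero-sum vector $u$ with five coordinates, let $M_{ij}$ be the value of $M$ at the coordinates other than $i$ and $j$. We will show that the required density is

$$(5.1)\qquad F_5(u)=\frac1{32}\sum_{i<j}\Big(w(u_i,u_j)-\frac43\Big)M_{ij}.$$

The function $w$ is nonnegative, symmetric and even, and it vanishes for $\sigma>1$. Integrating its polynomial pieces gives, for $0<x\le1$ and $0\le s\le1$,

$$\int w(x,y)\,dy=3,\qquad \int(x+y)w(x,y)\,dy=x^2+\tfrac32x-1,\qquad \int w(y,s-y)\,dy=6(1-s).$$

So $w/6$ is the density of a pair with uniform marginals whose sum has density $(1-|s|)_+$. The conditional mean of the sum, given one coordinate $x$, is

$$\eta(x)=x/2-\operatorname{sgn}(x)(1-x^2)/3.$$

Substitution, separately for $xy>0$ and $xy<0$, shows that

$$(5.2)\qquad 2w(x,y)-9\{y\eta(x)+x\eta(y)\}=2-9xy-D.$$

We also need two integrals, for $x+y=\sigma\ge0$:

$$I_1=\int_{\sigma-1}^1(1-|s|)(\sigma+|s-x|+|s-y|)\,ds=\frac{4-6xy+D}{3},$$

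$$I_2=\int_{-1}^1(2-|s-\sigma|)_+(\sigma+3|s-x|+3|s-y|+3|s-\sigma|)\,ds=14-12xy+D.$$

To verify them, fix $\sigma$ and differentiate twice in $x$, with $y=\sigma-x$. Both sides give $4-2|x|-2|y|$ in the first identity and $24-6|x|-6|y|$ in the second. Each difference is thus linear in $x$ and symmetric about $\sigma/2$, hence constant. At $x=1$, both sides equal $1-2y+y|y|$ in the first identity and $13-12y+3y|y|$ in the second.

Now draw a pair from $w/6$ and, given its sum $s$, a triple from $\Gamma_{-s}$. After a random permutation, the density is $\sum_{i<j}w(u_i,u_j)M_{ij}/240$. There are 2 ordered pairs within the pair, 12 across and 6 within the triple. By (5.2), the intensity is therefore

$$\tfrac43w+12-6\{y\eta(x)+x\eta(y)\}+6I_1=\tfrac{64}3-18xy+\tfrac43D.$$

It follows that $\sum w(u_i,u_j)M_{ij}$ has bivariate marginal $64-54xy+4D$.

Next, $\sum M_{ij}=3\sum_{i<j}|u_i+u_j|$ has bivariate marginal $3I_2$. Indeed, given $(u_1,u_2,u_3)=(x,y,-s)$, the last two coordinates range over a segment of measure $(2-|s-\sigma|)_+$. The case $x+y<0$ follows by evenness. The terms in $D$ now cancel in (5.1), leaving the marginal $(8-6xy)/32$. This is (3.1).

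*Step 3: $F_5$ is nonnegative.* By symmetry, let $u=(-y_1,\ldots,-y_4,a)$, where $0<|y_i|\le a\le1$ and $\sum y_i=a$. For $\{i,j,l,h\}=\{1,2,3,4\}$, put

$$d_{ij}=(y_i+y_j-a)_+=(-y_l-y_h)_+.$$

Then $M_{ij}=2(a+d_{ij})$ and $M_{i5}=2(a-y_i+\sum_{j\ne i}d_{ij})$. Also, $w(a,-y_i)$ equals $2+g(a,y_i)$ if $y_i>0$, and $\bar\kappa(a-y_i)$ otherwise. Finally, in all sign cases,

$$w(y_i,y_j)=\bar\kappa(y_i+y_j)+1_{\{y_i<0\}}g(-y_i,y_j)+1_{\{y_j<0\}}g(-y_j,y_i)-(3d_{lh}-d_{lh}^3).$$

Define

$$\Theta(t)=t^3(4a+t)+(a+t)\{\bar\kappa(a+t)-\kappa(a+t)\},\qquad t\ge0.$$

On substituting into (5.1), the terms of $16F_5$ fall into three groups. Those that are always present add up to

$$\sum_i(a-y_i)\big(\tfrac23+g(a,y_i)\big)+a\sum_{i<j}\big(\kappa(y_i+y_j)-\tfrac43\big)=6a(1-a)+3(2a^2-1)\sum_iy_i^2.$$

Each negative $y_i=-t$ contributes a further

$$(a+t)\{\bar\kappa(a+t)-2-g(a,-t)\}+a\sum_{j\ne i}g(t,y_j)=\Theta(t).$$

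Each $d=d_{ij}>0$, which forces $y_i,y_j>0$, contributes a further

$$d\{g(a,y_i)+g(a,y_j)+\bar\kappa(a+d)\}+a\{\bar\kappa(a+d)-\kappa(a+d)\}-a(3d-d^3)=(2-3a)d+\Theta(d).$$

With $\Delta=\sum_{i<j}d_{ij}$, we obtain

$$(5.3)\qquad 16F_5=6a(1-a)+3(2a^2-1)\sum_iy_i^2+(2-3a)\Delta+\sum_{y_i<0}\Theta(-y_i)+\sum_{i<j}\Theta(d_{ij}).$$

The function $\Theta$ is continuously differentiable, with $\Theta(0)=\Theta'(0)=0$. Its second derivative is nonnegative for $a+t<1$ and equals $6-12a^2$ for $a+t>1$. Hence

$$(5.4)\qquad \Theta(t)\ge-3(2a^2-1)_+\,t^2.$$

Put $T=\sum_i(y_i)_+^2-\sum_{i<j}d_{ij}^2$. We claim that $\Delta>0$ implies $\Delta\le a$ and $T\ge a^2/2$. If $\Delta>0$, some $y_i$ is negative. Let $z_1\ge z_2\ge z_3$ be the positive parts of the three largest $y_i$, and index the $d_{ij}$ accordingly.

- If $z_2+z_3>a$, the remaining $y_i$ is $-t$ with $a/2<t\le a$. The positive $d_{ij}$ are $t-z_1$, $t-z_2$ and $t-z_3$. Thus $\Delta=2t-a$ and $T=t(2a-t)$, and the claim holds.
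- Otherwise $d_{23}=0$, $0<d_{12}\le z_2$ and $d_{13}\le z_3$. Then $\Delta\le a$ and $T\ge z_1^2+z_2^2-d_{12}^2=a^2-2(a-z_1)(a-z_2)\ge a^2/2$.

Suppose that $2a^2\ge1$. By (5.3) and (5.4),

$$16F_5\ge6a(1-a)+3(2a^2-1)T+(2-3a)\Delta.$$

This is nonnegative if $\Delta=0$. If $\Delta>0$, it is at least

$$6a(1-a)+(2a^2-1)a^2+(2-3a)a=2a(1-a)(4-a-a^2)\ge0.$$

Suppose instead that $2a^2<1$. One of the two signs occurs at most twice in $u$, so $\sum|u_i|\le4a$ and $\sum y_i^2\le3a^2$. Also $2-3a>-1/8$. Hence

$$16F_5\ge3a(2-5a+6a^3)-a/8>0,$$

because $2-5a+6a^3>1/5$ for $a\ge0$. □

To prove Theorem 3.3, we need three lemmas. The first transfers Theorem 3.2 to the units.

LEMMA 5.1. *Fix $n\ge3$. For all large $k$, there is a random level set $S$ of size $n$, with rational probabilities, such that $S\cap(-S)=\emptyset$ and $-S$ has the same law as $S$. With constants depending only on $n$, it satisfies:*

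(a) *$P(x\in S)\le n/k+O(k^{-2})$, with equality if $n\ge4$ and $x\ne0$;*

(b) *$P(x,y\in S)=O(k^{-2})$ for $x\ne y$;*

(c) *if $n\ge4$, then $\sum_{x\ne y}\big|P(x,y\in S)-n(n-1)/k^2+n\phi_x\phi_y/k\big|=O(k^{-1})$.*

PROOF. Let $n\le7$, and let $F_n$ be the symmetrized density constructed above. It is even and piecewise polynomial, with rational coefficients. The walls between its pieces are hyperplanes on which a sum of at most three coordinates equals $0$ or $\pm1$.

Consider the tuples in $\mathcal X^n$ that have $|\sum x_i|\le1/2$ and distinct nonzero absolute values. Select one with probability proportional to $F_n(u)$, where $u_i=2(x_i-\bar x)/k\ne0$, and let $S$ be its set of entries. For each of the one or two possible values of $\bar x$, the points $u$ are those of a translated lattice of mesh $2/k$ in the zero-sum section of the cube, with a bounded number of hyperplanes excluded.

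The total weight, and the weights with one or two coordinates fixed, are Riemann sums over slices of this polytope. After normalization, their errors are uniformly $O(k^{-1})$, unless the slice lies in a wall or in an excluded hyperplane. For $n\ge4$, this exception does not occur when one nonzero coordinate is fixed, and it occurs for only $O(k)$ choices of two coordinates. Boundedness of $F_n$ gives (b), and (3.1) then gives (a) and (c). For $n=3$, the upper bound in (a) follows by restoring the excluded points, since $F_3$ is Lipschitz and has uniform marginals.

For $n\ge8$, take the union of independent sets of sizes $4$ and $n-4$, conditioned on having no absolute value in common. The excluded event has probability $O(k^{-1})$. Jointly with $x\in S$, it has probability $O(k^{-2})$. Properties (a)–(c) follow by induction. □

LEMMA 5.2. *Let $K$ be symmetric, with nonnegative entries and zero diagonal. If all row sums are at most $L$, and all but one are at most $\rho$, then $\|K\|\le\rho+\sqrt{L\rho}$.*

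PROOF. Deleting the exceptional row and column leaves a matrix of norm at most $\rho$. By symmetry, each entry of that row is at most $\rho$, so its Euclidean length is at most $\sqrt{L\rho}$. □

We must now fit the random sets together into a partition. We use the following theorem of Kahn [11], which extends that of Pippenger and Spencer [15]; see [12, Section 2.1] for the version with repeated edges.

*For every $L$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. Suppose that a hypergraph has edges of size at most $L$, that each vertex lies in at most $\Lambda$ edges and that each pair of vertices lies in at most $\delta\Lambda$ edges. Then its edges can be partitioned into at most $(1+\varepsilon)\Lambda$ matchings.*

A matching will leave some units uncovered. We keep the uncovered set symmetric, so that it can be used up in pairs $\{x,-x\}$. Inverse pairs play a related role in the absorption argument of Müyesser and Pokrovskiy [14].

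LEMMA 5.3. *Fix $L$, and let $n_1,\ldots,n_N\in\{4,\ldots,L\}$ have sum $k$. For all large $k$, there is a random partition of $\mathcal X$ into level sets $S_i$ of sizes $n_i$ such that, uniformly as $k\to\infty$:*

(i) *$\|QE(G)Q-Q\|=o(1)$, where $G=\sum_i\mathbf 1_{S_i}\mathbf 1_{S_i}'$;*

(ii) *$P(x\in\bigcup_{i\in I}S_i)\le\sum_{i\in I}n_i/k+o(1)$ for every index set $I$ and every $x\ne0$.*

PROOF. Fix $0<\alpha<1/(7L)$ and let $r=\lfloor\alpha k\rfloor$. Form couples of indices with equal $n_i$, leaving at most $L$ indices single. Set aside $3r$ couples. Call each remaining couple an *ordinary label*, whose size is its common value of $n_i$. Add $4r$ *spare labels* of size 3.

The sizes of all labels total at most $k/2$, since we removed at least $12r$ and added $12r$. The sizes of the ordinary labels total at least $(k-6rL-L^2)/2$.

Form a hypergraph whose vertices are the labels and the positive units. Let $\Lambda$ be a common denominator for the laws of Lemma 5.1 with $n\le L$. For each label $\ell$ and each set $S$ of its size, include $\Lambda P(S)$ copies of the edge $\{\ell\}\cup\{|x|:x\in S\}$, each marked with $S$.

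Every label has degree $\Lambda$. By (a) and (b), every unit has degree at most $(1+O(k^{-1}))\Lambda$, and any two vertices lie in $O(\Lambda/k)$ edges. Kahn's theorem partitions the edges into $\chi=(1+o(1))\Lambda$ matchings. Choose one of these uniformly. A label then receives the set $S$ with probability exactly $(\Lambda/\chi)P(S)$. If an ordinary label receives $S$, give $S$ and $-S$ to its two indices, and call these *ordinary sets*.

Let $W_1$ and $W_2$ be the numbers of uncovered ordinary and spare labels. Their expectations are $o(k)$, so the event $\mathcal E=\{W_1+W_2\le r-L\}$ has probability $1-o(1)$. On $\mathcal E$, at most $6r+2W_1+L$ indices are still without a set. The spare labels supply $2(4r-W_2)$ disjoint level triples, in mirror-image pairs, and this is at least as many.

Among the indices without a set, the number with odd $n_i$ has the parity of $k$. If $k$ is odd, give the unit $0$ to one of them. Give mirror-image triples to the other odd ones, two indices at a time. Every index now lacks an even number of units, and the unassigned units split into pairs $\{x,-x\}$. Distributing these pairs completes a partition into level sets. Outside $\mathcal E$, use any one fixed partition obtained in this way.

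Let $G^0$ be the off-diagonal part of the matrix contributed by the ordinary sets, defined for every matching. Let $G^1$ be the off-diagonal part contributed by the other sets on $\mathcal E$, with $G^1=0$ outside $\mathcal E$. All these matrices have norm at most $L$, so

$$\|E(G)-I-E(G^0)-E(G^1)\|=o(1).$$

By (b) and (c), $E(G^0)$ differs from a linear combination of $J_k$ and $\phi\phi'$ by a matrix whose entries are $O(k^{-1})$ and have absolute sum $O(1)$. Its Frobenius norm is thus $O(k^{-1/2})$, and so $\|QE(G^0)Q\|=o(1)$.

By (a), for large $k$ a nonzero unit lies outside the ordinary sets with probability at most $7L\alpha$. Lemma 5.2 gives

$$\|E(G^1)\|\le7L^2\alpha+\sqrt{7L^3\alpha}.$$

Likewise, the probability in (ii) is at most $\sum_{i\in I}n_i/k+7L\alpha+o(1)$. Letting $\alpha$ tend to zero sufficiently slowly proves both claims. □

PROOF OF THEOREM 3.3. Since $k\ge4v$, the replications are at least 4, and they differ by at most 2. We can therefore write $n_i=4j+r_i$ with a common $j\ge0$ and $4\le r_i\le9$.

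For any fixed $j_0$, the cases $j<j_0$ follow from Lemma 5.3(i), because then $(k-2)/c\to1$. It remains to show that, for $j\ge1$, we can achieve

$$(5.5)\qquad \|A-Q\|=O(j^{-1/2})+o(1)$$

uniformly in $v$ and $j$, with an absolute implied constant.

Apply Lemma 5.3, with $L=9$, to obtain $N=jv$ quadruples and $v$ *extra sets* of sizes $r_i$. Give the $i$th extra set to treatment $i$. Deal out the quadruples uniformly at random, $j$ to each treatment. The quadruples have sum zero, so the resulting order lies in $\mathcal O^*$.

Let $f=Qf$ be a unit vector. Denote its sums over the quadruples by $q_1,\ldots,q_N$, and its sums over the extra sets by $e_1,\ldots,e_v$. Put $Z=\sum q_l=-\sum e_i$. Two quadruples go to the same treatment with probability $\gamma=(j-1)/(N-1)$. Averaged over the deal, $f'G_\pi f$ therefore equals

$$\sum e_i^2+\sum q_l^2+\gamma\Big(Z^2-\sum q_l^2\Big)-\frac{2Z^2}{v}.$$

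This can be rewritten as

$$(5.6)\qquad \Big(1-\frac1v\Big)\Big(\sum q_l^2+\sum e_i^2\Big)-\frac1v\sum_{i\ne i'}e_ie_{i'}+\Big(\frac1v-\gamma\Big)\Big(\sum q_l^2-Z^2\Big).$$

By Lemma 5.3(i), the first term has expectation $1-1/v+o(1)$. The third is $O(1/j)$, because $0\le1/v-\gamma\le1/(N-1)$, $\sum q_l^2\le4$ and $Z^2\le9v$.

The second term has expectation $-f'Kf$, where $vK_{xy}$ is the probability that $x$ and $y$ lie in different extra sets. The sum of row $x$ of $K$ is at most 9 times the probability that $x$ lies in an extra set. For $x\ne0$, this is $O(1/j)+o(1)$ by Lemma 5.3(ii). Lemma 5.2 gives $\|K\|=O(j^{-1/2})+o(1)$.

These estimates are uniform in $f$, so

$$\|QE(G_\pi)Q-(1-1/v)Q\|=O(j^{-1/2})+o(1).$$

Together with (2.3) and $v\ge2$, this proves (5.5). Choosing first $j_0$ and then $k_0$ completes the proof. □
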